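# Worst-case asymptotic regularity of an anchored extragradient algorithm for fixed point, variational inequality, and equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao, Liou, Zhu, Lo and Wu showed that their anchored extragradient algorithm converges strongly exactly when $\|x_{n+1}-x_n\|\to0$. We determine how large this quantity can be over all problems in Hilbert spaces that have a solution within distance one of the anchor. We start at the anchor and use anchoring weights $1/(n+2)$, nonincreasing averaging weights $\beta_n\le1/4$, a constant resolvent parameter, and a constant step $\lambda$ with $q=\lambda k<1$, where $k$ is the Lipschitz constant. Every run then converges. However, if $\beta_n$ has order $n^{-s}$ with $s>0$, the worst case does not tend to zero: for large $n$ it has order $q^m$, where $m=\lceil\log_2(1+1/s)\rceil$. For $\beta_n=0$, its lower and upper limits are both $(4/\pi+o(1))q$ as $q\to0$. A uniform rate of asymptotic regularity exists if and only if $n^s\beta_n\to\infty$ for every $s>0$.

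**MSC:** 47H05; 47H09; 47J25; 65K15

**Keywords:** extragradient method; Halpern iteration; asymptotic regularity; equilibrium problem; worst-case analysis

## 1 Introduction

Algorithms for common solutions of several problems are often built by composing one step for each problem and adding an anchor. If the steps are nonexpansive, the quantitative theory of Halpern's iteration applies. The extragradient step closely approximates a nonexpansive resolvent, so one might expect similar rates. We show that this expectation fails, and we measure by how much.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $S:C\to C$ be nonexpansive, let $A:C\to H$ be monotone and $k$-Lipschitz, and let $F:C\times C\to\mathbf R$ satisfy (H1)–(H4) below. Write

$$\mathrm{VI}(A,C)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},\qquad \mathrm{EP}(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\}.$$

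We always assume that $\Omega=\mathrm{Fix}(S)\cap\mathrm{VI}(A,C)\cap\mathrm{EP}(F)$ is nonempty.

Nadezhkina and Takahashi [1] combined Korpelevich's extragradient step [2] with $S$ and obtained weak convergence. Zeng and Yao [3] added an anchor and obtained strong convergence, assuming that $\|x_{n+1}-x_n\|\to0$. Yao, Liou, Zhu, Lo and Wu [4] included the resolvent $T_r$ of $F$ and an averaging term. For constant $\lambda,r>0$ and $u,x_0\in C$, their scheme is

$$
\begin{cases}
u_n=T_rx_n,\qquad y_n=P_C(u_n-\lambda Au_n),\\
x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSP_C(u_n-\lambda Ay_n),
\end{cases}\tag{1.1}
$$

where $\alpha_n,\beta_n,\gamma_n\ge0$ have sum one.

**Theorem 1.1** ([4], constant $\lambda$ and $r$) *Suppose that $\lambda k<1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup\beta_n<1$. Then $x_n\to P_\Omega u$ if and only if $\|x_{n+1}-x_n\|\to0$.*

For Halpern's iteration, the corresponding residual has a bound that is independent of the problem.

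**Theorem 1.2** (Lieder [5]) *If $T:H\to H$ is nonexpansive, $Tz=z$, and $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Tx_n$, then $\|x_n-Tx_n\|\le2\|x_0-z\|/(n+1)$.*

Rates of order $1/n$ are also known for other Halpern-type schemes with nonexpansive steps [6, 7]. For a single monotone equation, they hold for extragradient methods anchored in both the predictor and the corrector [8, 9]. These results do not cover (1.1). It is known that the extragradient operator need not be cocoercive [10], although the unconstrained extragradient method still has a uniform last-iterate rate [10].

Theorem 1.1 reduces convergence to one observable quantity, and it allows $\beta_n$ to vanish at any speed. We therefore ask: *how large can $\|x_{n+1}-x_n\|$ be at a late iteration, and how does the answer depend on the decay of $\beta_n$?*

Put $q=\lambda k$. For the parameters of Algorithm 3.1, with $\beta_n\asymp n^{-s}$ and $\operatorname{dist}(u,\Omega)\le1$, the answer is a staircase.

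| Decay exponent | $s\ge1$ | $\frac13\le s<1$ | $\frac17\le s<\frac13$ | $\frac1{15}\le s<\frac17$ | $\cdots$ |
|---|---|---|---|---|---|
| Order of the worst case for large $n$ | $q$ | $q^2$ | $q^3$ | $q^4$ | $\cdots$ |

For $\beta_n=0$, which includes the method of [3], we also find the sharp leading constant $4/\pi$ as $q\to0$. The effect comes entirely from the extragradient step. With the exact resolvent in its place, the worst case is $O(\log n/n)$ for all these weights (Lemma 3.4).

## 2 Preliminaries

The assumptions on $F$ are the usual ones. For all $x,y,z\in C$:

(H1) $F(x,x)=0$;

(H2) $F(x,y)+F(y,x)\le0$;

(H3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(H4) $F(x,\cdot)$ is convex and lower semicontinuous.

The point $T_rx$ is the unique $y\in C$ such that $F(y,z)+r^{-1}\langle z-y,y-x\rangle\ge0$ for all $z\in C$. The mapping $T_r$ is firmly nonexpansive and $\mathrm{Fix}(T_r)=\mathrm{EP}(F)$ [11].

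Let $N_C$ denote the normal cone. The operator $A+N_C$ is maximal monotone [12], so $J=(I+\lambda(A+N_C))^{-1}$ is firmly nonexpansive, with $\mathrm{Fix}(J)=\mathrm{VI}(A,C)$.

For all real $\beta,\gamma$ we have

$$\|\beta x+\gamma y\|^2=(\beta+\gamma)(\beta\|x\|^2+\gamma\|y\|^2)-\beta\gamma\|x-y\|^2.\tag{2.1}$$

For $0<q<1$, completing the square gives

$$q^2\|v\|^2-\|v-g\|^2\le\frac{q^2}{1-q^2}\|g\|^2.\tag{2.2}$$

**Lemma 2.1** ([13], applied coordinatewise) *If $G_{-1}=0$ and $G_0,\dots,G_{N-1}\in H$, then*

$$4\sin^2\frac{\pi}{4N+2}\sum_{n=0}^{N-1}\|G_n\|^2\le\sum_{n=0}^{N-1}\|G_n-G_{n-1}\|^2.$$

**Lemma 2.2** ([14]) *Let $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

For $x\in C$, put $\hat x=T_rx$, $y=P_C(\hat x-\lambda A\hat x)$ and $z=P_C(\hat x-\lambda Ay)$. Define

$$Ex=Sz,\qquad v(x)=\hat x-y,\qquad Tx=SJ\hat x,\qquad g(x)=\hat x-J\hat x.$$

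Since $T_r$ and $J$ are firmly nonexpansive and $\Omega\ne\emptyset$, we have $\mathrm{Fix}(T)=\Omega$. The next lemma expresses the known interpretation of an extragradient step as a proximal step with relative error $q$; see [15].

**Lemma 2.3** *For $x,x'\in C$,*

$$\|Tx-Tx'\|^2\le\|x-x'\|^2-\|g(x)-g(x')\|^2,\tag{2.3}$$

$$\|Ex-Tx'\|^2\le\|x-x'\|^2-\|v(x)-g(x')\|^2+q^2\|v(x)\|^2.\tag{2.4}$$

*Proof* Firm nonexpansiveness of $J$ gives (2.3).

For (2.4), write $p=JT_rx'$, $g=g(x')$, $v=v(x)$ and $e=z-y$. Since $g-\lambda Ap\in N_C(p)$ and $A$ is monotone,

$$\langle\lambda Ay-g,y-p\rangle\ge0.$$

The two projections give

$$\langle\hat x-\lambda Ay-z,z-p\rangle\ge0,\qquad\langle\lambda A\hat x-v,e\rangle\ge0.$$

Adding the three inequalities yields

$$\langle\hat x-g-z,z-p\rangle\ge\langle v-g,e\rangle-q\|v\|\|e\|.$$

Now $\hat x-g-z=v-g-e$ and $T_rx'=g+p$. Hence

$$
\begin{aligned}
\|T_rx-T_rx'\|^2&\ge\|z-p\|^2+\|v-g\|^2+\|e\|^2-2q\|v\|\|e\|\\
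&\ge\|z-p\|^2+\|v-g\|^2-q^2\|v\|^2.
\end{aligned}
$$

Nonexpansiveness of $S$ and $T_r$ completes the proof. □

## 3 Main results

**Algorithm 3.1** Generate $\{x_n\}$ by (1.1), with $x_0=u$, $\alpha_n=1/(n+2)$, $q=\lambda k\in(0,1)$, and a nonincreasing sequence $\{\beta_n\}\subset[0,1/4]$. In particular, $\gamma_n\ge1/4$.

For a given sequence $\{\beta_n\}$, define

$$W_N(q)=\sup\|x_{N+1}-x_N\|,$$

where the supremum is over all $H,C,F,A,S,u,\lambda,r$ as above with $\lambda k=q$ and $\operatorname{dist}(u,\Omega)\le1$. This quantity is nondecreasing in $q$. A *uniform rate of asymptotic regularity* exists when $W_N(q)\to0$.

**Theorem 3.2** *Consider Algorithm 3.1. Let $s>0$ and $m=\lceil\log_2(1+1/s)\rceil$.*

(i) *If $\liminf n^s\beta_n>0$, then*

$$\limsup_{N\to\infty}W_N(q)\le\frac{2q^m}{\sqrt{1-q^2}}.$$

(ii) *For each $\Lambda>0$ there is $c=c(s,\Lambda)>0$ such that $W_N(q)\ge cq^m$ whenever $N\ge N_0(q,s,\Lambda)$ and $\beta_{\lceil N/2\rceil}\le\Lambda N^{-s}$.*

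*In particular, if $\beta_n\asymp n^{-s}$, then the lower and upper limits of $W_N(q)$ both have order $q^m$, with constants independent of $q\in(0,1)$.*

**Theorem 3.3** *Consider Algorithm 3.1 with $\beta_n=0$. Then*

$$\limsup_{N\to\infty}W_N(q)\le\frac4\pi\,\frac q{\sqrt{1-q^2}}.$$

*If $q\le20^{-5}$, then also*

$$\liminf_{N\to\infty}W_N(q)\ge\frac4\pi\,q\,(1-9q^{1/5}).$$

We use the exponents

$$e_1=1,\qquad e_{j+1}=\frac{e_j-s}2,\qquad\text{so that}\quad e_j=(1+s)2^{1-j}-s.$$

The definition of $m$ gives

$$e_j>s\quad(j<m),\qquad 0<e_m\le s.\tag{3.1}$$

We first prove the upper bounds. Translate so that $P_\Omega u=0$ and $\|u\|\le1$. Lemma 2.3 with $x'=0$ gives $\|x_n\|\le1$. Thus $W_N(q)\le2$, and the last assertion of Theorem 3.2 follows from (i) and (ii).

The *proximal run from time $t$* is defined by

$$\bar x_t=x_t,\qquad\bar x_{n+1}=\alpha_nu+\beta_n\bar x_n+\gamma_nT\bar x_n\quad(n\ge t).$$

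It also stays in the unit ball. Write

$$d_n=x_n-\bar x_n,\qquad v_n=v(x_n),\qquad g_n=g(\bar x_n),$$

$$\omega_n=(n+1)(n+2)\gamma_n,\qquad\Delta_n=\|\bar x_{n+1}-\bar x_n\|+\|\bar x_n-T\bar x_n\|.$$

**Lemma 3.4** *There is an absolute constant $K$ such that, for $n\ge t$,*

$$(n+2)^2\|d_{n+1}\|^2\le(n+1)^2\|d_n\|^2+\omega_n\big(q^2\|v_n\|^2-\|v_n-g_n\|^2\big),\tag{3.2}$$

$$\tfrac12\|g_n\|^2\le\Delta_n\le K\,\frac{(t+2)\|x_t-Tx_t\|+\log(n+2)}{n+2}.\tag{3.3}$$

*Proof* To obtain (3.2), apply (2.1) and (2.4) to $d_{n+1}=\beta_nd_n+\gamma_n(Ex_n-T\bar x_n)$. By (2.3),

$$\|g_n\|^2\le\|\bar x_n\|^2-\|T\bar x_n\|^2\le2\Delta_n.$$

Let $\delta_n=\|\bar x_{n+1}-\bar x_n\|$ and $\rho_n=\|\bar x_n-T\bar x_n\|$. The recursion gives $\delta_n\le\rho_n+2\alpha_n$ and $\rho_n\le4(\delta_n+2\alpha_n)$. Subtracting consecutive steps gives

$$\delta_{n+1}\le(1-\alpha_{n+1})\delta_n+2(\alpha_n-\alpha_{n+1})+(\beta_n-\beta_{n+1})\rho_n.$$

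Thus $D_n=(n+2)\delta_n+2$ satisfies

$$D_{n+1}\le\big(1+6(\beta_n-\beta_{n+1})\big)D_n+\frac2{n+2}.$$

It follows that $D_n\le e^{3/2}(D_t+2\log(n+2))$, which proves (3.3). □

*Proof of Theorem 3.2(i)* All error terms in this proof are uniform over the problem data. We have

$$\|x_{n+1}\|^2\le\|\beta_nx_n+\gamma_nEx_n\|^2+2\alpha_n.$$

Use (2.1), and (2.4) with $x'=0$. Multiplying by $(n+2)^2$ and summing gives

$$\sum_{n=0}^N\omega_n\big((1-q^2)\|v_n\|^2+\beta_n\|x_n-Ex_n\|^2\big)\le(N+3)^2.\tag{3.4}$$

Put

$$V(L)=\frac1N\Big(\sum_{N-L\le n\le N}\omega_n\|v_n\|^2\Big)^{1/2}.$$

Then $V(N)\le(1-q^2)^{-1/2}+o(1)$. For a proximal run from any time $t\in[N-L,N]$, summation of (3.2) gives

$$\max\Big\{\|d_N\|,\ \|d_{N+1}\|,\ \frac1N\Big(\sum_{n=t}^N\omega_n\|v_n-g_n\|^2\Big)^{1/2}\Big\}\le qV(L).\tag{3.5}$$

We apply this on successively shorter intervals. Let $L_0=N$. If $m\ge2$, choose $0<\delta<e_{m-1}-s$ and put $L_j=N^{e_j-\delta}$ for $1\le j<m$.

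Take $t_0=0$. By (3.3), the run from $t_0$ has $\Delta_n=O(\log N/N)$ for $N/2\le n\le N$.

Let $1\le j<m$. Inequality (2.4) with $x'=x$ gives $\|Ex_n-Tx_n\|\le\|v_n\|$. By (3.4) and the lower bound on $\beta_n$,

$$\sum_{N/2\le n\le N}\|x_n-Tx_n\|^2=O(N^s).$$

Hence some $t_j\in[N-L_j,N-L_j/2]$ satisfies $\|x_{t_j}-Tx_{t_j}\|^2=O(N^s/L_j)$. By (3.3), the run from $t_j$ has

$$\Delta_n=O\big(N^{-(e_j-s-\delta)/2}\big)\qquad(t_j\le n\le N).$$

For each $0\le j\le m-2$, the run from $t_j$ therefore satisfies

$$\sum_{N-L_{j+1}\le n\le N}\|g_n\|^2\le2\sum_{N-L_{j+1}\le n\le N}\Delta_n=o(1).$$

Minkowski's inequality and (3.5) give $V(L_{j+1})\le qV(L_j)+o(1)$. Finally, the run from $t_{m-1}$ has $\Delta_N=o(1)$, so

$$\|x_{N+1}-x_N\|\le\Delta_N+2qV(L_{m-1})\le\frac{2q^m}{\sqrt{1-q^2}}+o(1).\qquad\square$$

*Proof of the upper bound in Theorem 3.3* Use the proximal run from time $0$. We follow the weighted summation behind Theorem 1.2 [5], retaining the extra term in (2.3).

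The mapping $\Phi x=(Tx,g(x))\in H\times H$ is nonexpansive and vanishes at $0$. Thus $\ell_n=\|\bar x_n\|^2-\|\Phi\bar x_n\|^2\ge0$. Put

$$G_n=(n+1)g_n,\qquad p_n=(n+1)\bar x_n-n\bar x_{n-1},$$

with $G_{-1}=0$ and $p_0=u$. The recursion gives

$$(p_{n+1},G_n-G_{n-1})=(n+1)\Phi\bar x_n-n\Phi\bar x_{n-1}.$$

Apply (2.1) with coefficients $n+1$ and $-n$ to this vector and to $p_n$. We obtain

$$\|p_n\|^2-\|p_{n+1}\|^2-\|G_n-G_{n-1}\|^2\ge(n+1)\ell_n-n\ell_{n-1}.$$

Consequently $\sum_n\|G_n-G_{n-1}\|^2\le1$. Since $\omega_n=(n+1)^2$, inequalities (3.2) and (2.2) and Lemma 2.1 give

$$\|d_N\|\le\frac q{\sqrt{1-q^2}}\cdot\frac1{2(N+1)\sin\frac\pi{4N+2}}.$$

The second factor tends to $2/\pi$. Also $\Delta_N\to0$ uniformly, by (3.3). The bound follows from $\|x_{N+1}-x_N\|\le\Delta_N+\|d_N\|+\|d_{N+1}\|$. □

We turn to the lower bounds. The idea is that an extragradient step can turn a slowly varying signal into a signal of a prescribed pattern, with about $q$ times the amplitude. The mapping $S$ collects this output for $L$ steps and releases it over $\sqrt{\beta_NL}$ steps, the width to which averaging blurs it. We repeat this until the duration is at most of order $1/\beta_N$. At that point an alternating signal survives the averaging.

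Fix $0<\varepsilon\le1/20$ and $0<q\le\varepsilon^5$, and put

$$\mu=\varepsilon q,\qquad\nu=\mu q^2,\qquad\theta=\varepsilon^2\mu,\qquad\vartheta=\sqrt{1-2\theta^2},\qquad\zeta=\varepsilon^3\mu^2.$$

Then $\nu\le\varepsilon\zeta=\theta^2$.

A *chain with horizon $N$* consists of Hilbert spaces $X_1,\dots,X_{m+1},Y_1,\dots,Y_m$, a vector $\xi^*\in X_1$ with $\|\xi^*\|^2\le1-\varepsilon^2$, and the following objects for each $j\le m$:

- a linear operator $M_j$ on $X_j$ and a vector $f_j\in X_j$ such that $\|f_j\|\le\mu$ and $\|M_j\xi\|^2\le\|\xi\|^2-(1+2\varepsilon)\langle f_j,\xi\rangle^2$ for all $\xi$;
- an orthogonal operator $R_j$ on $Y_j$ and a unit vector $\chi_j\in Y_j$;
- a linear mapping $\Gamma_j:X_{j+1}\times Y_j\to X_{j+1}$ of norm at most one;
- a level $\eta_j\in(0,1]$ and an integer $t_j\in[\sqrt N,N]$ with $\beta_{t_j}\le\varepsilon\zeta$.

We require the $t_j$ to be distinct, and we set $M_{m+1}=I$.

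**Lemma 3.5** *Let $N\ge N_0(\varepsilon,q)$. To each chain there corresponds a problem in*

$$H=\mathbf R\times\prod_{j=1}^m(X_j\times\mathbf R\times Y_j\times Y_j)\times X_{m+1},$$

*with $F=0$, $\lambda=1$, $k=q$, $0\in\Omega$ and $\|u\|\le1$, together with vectors $\sigma_n^j\in Y_j$, having the following properties. Define*

$$
\begin{aligned}
\xi_0^1&=\xi^*,&\xi_{n+1}^1&=\alpha_n\xi^*+\beta_n\xi_n^1+\gamma_nM_1\xi_n^1,\\
\xi_0^{j+1}&=0,&\xi_{n+1}^{j+1}&=\beta_n\xi_n^{j+1}+\gamma_n\Gamma_j(M_{j+1}\xi_n^{j+1},\sigma_n^j),
\end{aligned}\tag{3.6}
$$

*and $h_n^j=\langle f_j,\xi_n^j\rangle$. Then $\xi_n^{m+1}$ is the last component of $x_n$. Suppose that, for some $j$,*

$$|h_n^j|\le\eta_j\quad(0\le n\le N),\qquad h_n^j\ge\varepsilon\eta_j\quad(t_j\le n\le N).\tag{3.7}$$

*Then $\sigma_n^j=0$ for $n<t_j$. Moreover, there are numbers $\varphi_l\in[1,2]$ such that, for $t_j\le n\le N$:*

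(a) *the vector $\prod_{l=t_j}^{n-1}(\beta_lI+\gamma_l\varphi_lR_j)\chi_j$ has norm at most $N^4$, and $\sigma_n^j$ is a positive multiple of it;*

(b) *$\|\sigma_n^j\|\le qh_n^j$, and $\|\sigma_n^j\|\ge(1-7\varepsilon)qh_n^j$ if $n\ge t_j+\log^2N$.*

*Proof* Call the first coordinate $\tau$. Write the $j$th block as $(\xi,h,a,b)$, and omit $j$ when possible. Put $\kappa=\mu/\eta$ and $w=(1-4\varepsilon)q/\kappa$.

*First, we define $C$ and $A$.* The only constraints are

$$|h|\le\eta,\qquad\|a\|\le w,\qquad\|b\|\le q\eta$$

in each block. The first and last components of $A$ are zero. On each block, set

$$A(\xi,h,a,b)=\big(hf,\ \ \mu h-\langle f,\xi\rangle+\kappa\langle a,b\rangle,\ \ \nu a+\kappa hb,\ \ -\kappa ha\big).$$

The derivative is the sum of three skew-adjoint operators, of norms $\|f\|$, $\kappa\|a\|$ and $\kappa|h|$, and a self-adjoint operator with quadratic form

$$\mu\dot h^2+2\kappa\dot h\langle b,\dot a\rangle+\nu\|\dot a\|^2.$$

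On $C$ we have $\kappa\|b\|\le\sqrt{\mu\nu}$, so the last operator is positive semidefinite and has norm at most $\mu+\nu$. Hence $A$ is monotone on $C$, with Lipschitz constant at most $4\mu+\kappa w=q$.

At a point $(\xi,0,a,0)$ of a block of $C$, suppose that $h=\langle f,\xi\rangle$ satisfies $|h|\le\eta$. The predictor and corrector are then

$$
\begin{aligned}
y&=(\xi,\ h,\ (1-\nu)a,\ 0),\\
z&=\big(\xi-hf,\ (1-\mu)h,\ (1-\nu+\nu^2)a,\ \kappa(1-\nu)ha\big).
\end{aligned}\tag{3.8}
$$

Indeed, these are the unprojected steps, and both satisfy the constraints.

*Second, we define $u$ and $S$.* Let $u$ have $\tau$-component $\varepsilon$, $X_1$-component $\xi^*$, and all other components zero. Define $\tau_0=\varepsilon$ and $\tau_{n+1}=\alpha_n\varepsilon+\beta_n\tau_n$. Since $\beta_n$ is nonincreasing, induction gives $\tau_n-\tau_{n+1}\ge\varepsilon(n+2)^{-2}$. Put

$$\psi_j(\tau)=\max\{0,\ N^{-3}-|\tau-\tau_{t_j-1}|\}.$$

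For large $N$, the function $\psi_j$ vanishes at $0$ and at every $\tau_n$ with $n\ne t_j-1$. The supports are disjoint, so $\tau\mapsto(\psi_j(\tau))_j$ is nonexpansive.

For any $\xi$ and $h=\langle f,\xi\rangle$, we have

$$\|\xi-hf\|^2+(1-\mu)^2h^2\ge\|\xi\|^2-(1+2\mu)h^2\ge\|M\xi\|^2.$$

Thus $(\xi-hf,(1-\mu)h)\mapsto M\xi$ extends to a linear mapping $Q:X\times\mathbf R\to X$ of norm at most one.

At a point of $C$, form the vectors

$$\tilde\xi^j=Q_j(\xi^j,h^j),\qquad\tilde a^j=R_j(\vartheta a^j+\theta b^j)+\theta\psi_j(\tau)\chi_j,\qquad\sigma^j=\vartheta b^j-\theta a^j,$$

and $\tilde\xi^{m+1}=\xi^{m+1}$. Together they depend nonexpansively on the point, because $(\vartheta,\theta,\theta)$ and $(-\theta,\vartheta,0)$ are orthogonal and have norms at most one. Define the components of $S$ as follows:

- the $X_1$-component is $\tilde\xi^1$, and the $X_{j+1}$-component is $\Gamma_j(\tilde\xi^{j+1},\sigma^j)$;
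- the $a^j$-component is the projection of $\tilde a^j$ onto the ball of radius $w_j$ about $0$;
- all other components are zero.

Then $S:C\to C$ is nonexpansive, and $S0=A0=0$.

*Finally, we follow the iteration.* Let $\sigma_n^j$ be the value of $\sigma^j$ at the corrector of $x_n$. The $\tau$-component of $x_n$ is $\tau_n$, its $h$- and $b$-components vanish, and its last component obeys (3.6).

Assume (3.7) for a given $j$. By induction on $n\le N$, the $X_j$-component of $x_n$ is $\xi_n^j$, and (3.8) applies. Let $a_n$ be the $a^j$-component of $x_n$. For $n<t$, we have $a_n=\sigma_n=0$. Next,

$$a_t=\gamma_{t-1}\min\{w,\theta N^{-3}\}\chi.$$

Since $w\le1/\varepsilon$, we have $\|a_t\|\ge N^{-4}w$ for large $N$.

For $t\le n\le N$, put $\tilde\varphi_n=\vartheta(1-\nu+\nu^2)+\theta\kappa(1-\nu)h_n$. Then

$$2\ge\tilde\varphi_n\ge(1-\varepsilon\zeta)(1-2\varepsilon\zeta+\zeta)\ge1+\zeta/2,$$

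and

$$a_{n+1}=(\beta_nI+\gamma_n\varphi_nR)a_n,\qquad\varphi_n=\min\{\tilde\varphi_n,\ w/\|a_n\|\}\in[1,2].$$

For large $N$ we have $\gamma_n-\beta_n\ge1-3\varepsilon\zeta$, whence

$$\|a_{n+1}\|\ge\min\{(1+\zeta/4)\|a_n\|,\ (1-\varepsilon)w\}.$$

Therefore $\|a_n\|\ge(1-\varepsilon)w$ for $t+\log^2N\le n\le N$. Also $\|a_n\|/\|a_t\|\le N^4$.

By (3.8),

$$\sigma_n=\big(\vartheta\kappa(1-\nu)h_n-\theta(1-\nu+\nu^2)\big)a_n.$$

Since $\theta\le\varepsilon\kappa h_n$ and $\vartheta(1-\nu)\ge1-\varepsilon$, the coefficient lies between $(1-2\varepsilon)\kappa h_n$ and $\kappa h_n$. Together with $\kappa w=(1-4\varepsilon)q$, this proves (a) and (b). □

For $\ell\ge1$, let $\mathcal Y_\ell=\ell^2(\mathbf Z)$ and $\mathcal X_\ell=\ell^2(\{0,1,\dots\})$, both with the norm

$$\|\xi\|^2=\sum_i\xi(i)^2+\ell^2\sum_i(\xi(i+1)-\xi(i))^2.$$

The shift $(U\xi)(i)=\xi(i+1)$ is orthogonal on $\mathcal Y_\ell$. Restriction from $\mathcal Y_\ell$ to $\mathcal X_\ell$ has norm at most one and commutes with $U$. On $\mathcal X_\ell$,

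$$\|U\xi\|^2\le\|\xi\|^2-\xi(0)^2,\qquad\xi(0)^2\le\|\xi\|^2/\ell.\tag{3.9}$$

The second estimate follows by summing $\xi(i)^2-\xi(i+1)^2$ and using the Cauchy–Schwarz inequality.

*Proof of the lower bound in Theorem 3.3* Take $\varepsilon=q^{1/5}$ and a chain with $m=1$. Let

$$X_1=\mathcal X_{\sqrt N},\qquad M_1=U,\qquad\langle f_1,\xi\rangle=(1-\varepsilon)\xi(0),$$

$$\xi^*(i)=(1-\varepsilon)\sqrt{2/N}\cos\frac{\pi i}{2N}\quad(0\le i\le N),\qquad\xi^*(i)=0\quad(i>N).$$

Then $\|\xi^*\|\to1-\varepsilon$. Let $Y_1=\mathbf R$, $R_1=-1$, $\chi_1=1$, $t_1=\lceil\sqrt N\rceil$ and $\eta_1=(1-\varepsilon)^2\sqrt{2/N}$. Let $X_2$ be the space of square-summable sequences with its usual norm, and put $\Gamma_1(\xi,\sigma)=(\sigma,\xi(0),\xi(1),\dots)$. By (3.9), this is a chain for large $N$.

For $n\le N$, recursion (3.6) gives

$$(n+1)h_n^1=\eta_1\sum_{i=0}^n\cos\frac{\pi i}{2N}\ge\eta_1\frac{2N}\pi\sin\frac{\pi n}{2N}.$$

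Concavity of the cosine gives $\eta_1/2\le h_n^1\le\eta_1$, so (3.7) holds.

Put $s_n=(n+1)\sigma_n^1$. These numbers alternate in sign from $t_1$ to $N$, and $(n+1)\xi_n^2=(s_{n-1},\dots,s_0,0,\dots)$. Hence

$$\|x_{N+1}-x_N\|^2\ge\frac1{(N+2)^2}\sum_{n=1}^N(|s_n|+|s_{n-1}|)^2.$$

The lower bound in Lemma 3.5(b) applies to all but $o(N)$ indices. Passing to a Riemann integral, we obtain

$$\liminf_{N\to\infty}W_N(q)^2\ge(1-7\varepsilon)^2(1-\varepsilon)^4\,\frac{32q^2}{\pi^2}\int_0^1\sin^2\frac{\pi t}2\,dt\ge(1-9\varepsilon)^2\frac{16q^2}{\pi^2}.\qquad\square$$

*Proof of Theorem 3.2(ii)* Take $\varepsilon=10^{-4m}$. By monotonicity in $q$, we may assume that $q\le\varepsilon^5$. Define

$$L_1=\lfloor N/2\rfloor,\qquad L_{j+1}=\big\lceil(\Lambda N^{-s}L_j)^{1/2}\big\rceil,\qquad t_j=N-L_j,$$

$$\eta_1=\frac1{4\sqrt N},\qquad\eta_{j+1}=q\eta_j\sqrt{L_j/L_{j+1}},\qquad\varrho_j=\sqrt{1-1/L_j}.$$

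By (3.1), $L_j\asymp N^{e_j}$ for $j\le m$, and $N^{-s}L_m$ is bounded. Also $\eta_j\sqrt{L_j}\ge q^{j-1}/8$.

We choose the chain as follows.

- Let $X_1=\mathbf R$, $M_1=1-1/N$, $f_1=1/(2\sqrt N)$ and $\xi^*=1/2$.
- For $j<m$, write $\ell=L_{j+1}$. Let $Y_j=\mathcal Y_\ell$, $X_{j+1}=\mathcal X_\ell$, $R_j=U$, $M_{j+1}=U$, $\langle f_{j+1},\xi\rangle=\xi(0)/2$, and
$$\Gamma_j(\xi,\sigma)=\varrho_j\xi+L_j^{-1/2}(U\sigma)|_{\{0,1,\dots\}}.$$
Let $\chi_j$ be the normalization of the function $i\mapsto\max\{0,1-|i-i_0|/(8\ell)\}$, where $i_0=\big\lfloor\sum_{l=t_j}^{N-1}(1-\beta_l)\big\rfloor$.
- Let $Y_m=X_{m+1}=\mathbf R$, $R_m=-1$, $\chi_m=1$ and $\Gamma_m(\xi,\sigma)=-\varrho_m\xi-L_m^{-1/2}\sigma$.

For large $N$ this is a chain, by (3.9). We claim that, for each $j\le m$,

$$|h_n^j|\le\eta_j\quad(n\le N),\qquad h_n^j\ge10^{-4j}\eta_j\quad(t_j\le n\le N).\tag{3.10}$$

For $j=1$, this follows from $\frac12(1-1/N)^n\le\xi_n^1\le\frac12$.

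Assume (3.10) for some $j<m$. Omit the index $j$ from $t,L,\eta,\varrho,\chi,\sigma_n$, and write $\ell=L_{j+1}$. By (3.6), $\xi_n^{j+1}$ is the restriction of

$$\sum_{i=t}^{n-1}\gamma_iL^{-1/2}\prod_{l=i+1}^{n-1}(\beta_lI+\gamma_l\varrho U)\,U\sigma_i.\tag{3.11}$$

Its norm is at most $q\eta\sqrt L$. Hence (3.9) gives $|h_n^{j+1}|\le\eta_{j+1}$.

For the lower bound, we first record properties of $\chi$. Before normalization its squared norm is at most $17\ell$. Therefore

$$\chi\ge0,\qquad\sum_i\chi(i)\ge1,\qquad\chi(i)\ge\frac1{10\sqrt\ell}\quad(|i-i_0|\le4\ell).\tag{3.12}$$

The vector in Lemma 3.5(a) has $O(N)$ nonzero coordinates. Summing them gives

$$\prod_{l=t}^{N-1}(\beta_l+\gamma_l\varphi_l)\le N^5.$$

Each factor is at least $(1-\alpha_l)(1+(\varphi_l-1)/4)$, and $\prod_{l=t}^{N-1}(1-\alpha_l)\ge1/2$. Thus

$$\sum_{l=t}^{N-1}(\varphi_l-1)=O(\log N).\tag{3.13}$$

Fix $n\in[N-\ell,N]$ and $i\in[t,n-1]$. Insert Lemma 3.5(a) into the $i$th term of (3.11), and normalize each factor to a convex combination of $I$ and $U$. The term takes the form

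$$c_i\,\mathbb E\big[U^{n-t-Z}\chi\big].$$

Here $Z$ is a sum of independent Bernoulli variables with means

$$\frac{\beta_l}{\beta_l+\gamma_l\varphi_l}\quad(t\le l<i),\qquad\frac{\beta_l}{\beta_l+\gamma_l\varrho}\quad(i<l<n).$$

Convex combinations of shifts of $\chi$ have norm at most one. Since also $\varrho^L\ge1/2$, we get

$$c_i\ge\gamma_iL^{-1/2}\|\sigma_i\|\prod_{l=i+1}^{n-1}(\beta_l+\gamma_l\varrho)\ge\frac{\|\sigma_i\|}{16\sqrt L}.$$

By (3.13) and the bound $\beta_l\le\Lambda N^{-s}$,

$$\mathbb EZ=\sum_{l=t}^{n-1}\beta_l+O(N^{-s}\log N),$$

uniformly in $i$ and $n$. For large $N$ it follows that

$$\operatorname{Var}Z\le\mathbb EZ\le2\ell^2,\qquad|n-t-\mathbb EZ-i_0|\le\ell+2\le2\ell.$$

Chebyshev's inequality shows that $|n-t-Z-i_0|\le4\ell$ with probability at least $1/2$. Evaluating (3.11) at coordinate $0$ and using (3.12), we obtain

$$h_n^{j+1}\ge\frac1{640\sqrt{L\ell}}\sum_{i=t}^{n-1}\|\sigma_i\|.$$

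Since $\ell+\log^2N=o(L)$, Lemma 3.5(b) gives $\|\sigma_i\|\ge\frac12 10^{-4j}q\eta$ for at least $L/2$ of these indices. Thus $h_n^{j+1}\ge10^{-4j}\eta_{j+1}/2560$. This proves (3.10).

It remains to consider the last component $\xi_n=\xi_n^{m+1}$. For $t_m\le n\le N$, the number $\sigma_n^m$ has sign $(-1)^{n-t_m}$. By (3.6), $\xi_n$ has this sign for $t_m<n\le N+1$, and

$$|\xi_{n+1}|=(\gamma_n\varrho_m-\beta_n)|\xi_n|+\gamma_nL_m^{-1/2}|\sigma_n^m|.$$

We have $\gamma_n\varrho_m-\beta_n\ge1-\alpha_n-2\beta_n-1/L_m$. Since $N^{-s}L_m$ is bounded, the product of these factors over $t_m\le n<N$ is at least some $c_1(s,\Lambda)>0$. By Lemma 3.5(b) and (3.10),

$$\|x_{N+1}-x_N\|\ge|\xi_N|\ge\frac{c_1}{4\sqrt{L_m}}\cdot\frac{L_m}2\cdot\frac{\varepsilon q\eta_m}2\ge\frac{c_1\varepsilon}{128}\,q^m.$$

This completes the proof. □

## 4 Applications

Theorem 3.2 identifies exactly which averaging weights give a uniform rate.

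**Theorem 4.1** *For Algorithm 3.1 and any $q\in(0,1)$, we have $W_N(q)\to0$ if and only if $n^s\beta_n\to\infty$ for every $s>0$.*

*Proof* If the condition holds, apply Theorem 3.2(i) and let $s\downarrow0$, so that $m\to\infty$. Otherwise there are $s,\Lambda>0$ such that $\beta_n\le\Lambda(2n)^{-s}$ for infinitely many $n$. Apply Theorem 3.2(ii) with $N=2n$. □

The criterion of Theorem 1.1 is nevertheless satisfied in every individual run.

**Theorem 4.2** *Every sequence generated by Algorithm 3.1 converges strongly to $P_\Omega u$. Suppose, however, that $\liminf n^s\beta_n<\infty$ for some $s>0$. Then for each $q\in(0,1)$ and each positive sequence $\epsilon_n\to0$, there is a single problem with $F=0$ in a separable Hilbert space such that*

$$\limsup_{n\to\infty}\frac{\|x_{n+1}-x_n\|}{\epsilon_n}=\infty.$$

*Proof* Translate and rescale so that $P_\Omega u=0$ and $\|u\|\le1$. For the proximal run from time $0$, (3.3) gives $\bar x_n-T\bar x_n\to0$. By demiclosedness, its weak cluster points lie in $\Omega$. Hence $\limsup\langle u,\bar x_n\rangle\le0$. By (2.1) and (2.3),

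$$\|\bar x_{n+1}\|^2\le(1-\alpha_n)^2\|\bar x_n\|^2-(1-\alpha_n)\gamma_n\|g_n\|^2+2\alpha_n\langle u,\bar x_{n+1}\rangle.$$

Together with (3.2) and (2.2), this shows that $a_n=\|\bar x_n\|^2+(q^{-2}-1)\|d_n\|^2$ satisfies

$$a_{n+1}\le(1-\alpha_n)a_n+2\alpha_n\langle u,\bar x_{n+1}\rangle.$$

Lemma 2.2 gives $a_n\to0$, and so $x_n\to0$.

For the second assertion, choose increasing horizons $N_j$ to which Theorem 3.2(ii) applies with the same $s$ and $\Lambda$, and such that $\epsilon_{N_j}\le4^{-j}$. Scale the corresponding problems by $2^{-j}$ and form their Hilbert direct sum. The mappings are well defined, because they vanish at $0$ and have common Lipschitz constants. The iteration acts componentwise, so

$$\|x_{N_j+1}-x_{N_j}\|/\epsilon_{N_j}\ge2^jcq^m\to\infty.\qquad\square$$

For the method of Zeng and Yao [3], the uniform rate already fails in a fixed finite dimension.

**Theorem 4.3** *Consider Algorithm 3.1 with $F=0$ and $\beta_n=0$. There is an absolute constant $c>0$ such that, for every $q\in(0,1)$ and every sufficiently large $N$, some problem in $\mathbf R^6$ satisfies*

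$$\operatorname{dist}(u,\Omega)\le1,\qquad\|x_{N+1}-x_N\|\ge cq.$$

*The set $C$ can be chosen to be a product of intervals, $A$ a polynomial mapping of degree two, and $S$ piecewise affine.*

*Proof* Use the construction in the proof of Theorem 3.2(ii) with $s=\Lambda=1$. Then $m=1$ and $X_1=Y_1=X_2=\mathbf R$. □

**Remark 4.4** The constants $c$ and the threshold $20^{-5}$ have not been optimized. In the cases where $W_N(q)$ does not tend to zero, we have not determined its exact asymptotic value for fixed $q$.
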